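\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\batch}{{\tt Batch}}
\newcommand{\fair}{{\tt FAIR-PATH}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Counting good phases: A short analysis of batching\\ for an altruistic donor chain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a standard model of kidney exchange, one patient-donor pair arrives at each time step and stays until it is served, each directed compatibility edge is present independently with probability $p$, and transplants follow a single path that starts at an altruistic donor. The main theorem of Blum and Mansour says that their linear-time \batch\ algorithm, with batch size $c/p$ for $c>10$ and $p<0.04$, has expected waiting time $O(c/p)$, and waiting time $O((c/p)\log(1/\delta))$ with probability $1-\delta$.

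We give a short, self-contained proof for the same algorithm. It (1) replaces their random walk analysis by a counting argument, (2) needs no lemmas about connected components, and (3) gives the tail bound both for the queue size and, when the algorithm's depth first search scans nodes in a fixed order, for each individual patient. It covers all $0<p\le 1$, $c\ge 10$ and $0<\delta\le 1/2$.
\end{abstract}

\section{Introduction}

A person who offers a kidney and asks for nothing in return can set off a long sequence of transplants. The recipient's own incompatible donor gives to a second patient, that patient's donor gives to a third, and the chain can continue for as long as new pairs enter the exchange \cite{Rees09}. The exchange must decide when to advance the chain and along which route.

We study this question in the online random graph model, where a given donor suits a given patient with probability $p$. Advancing the chain at every opportunity, always to the compatible patient who arrived first, gives an average wait of order $\frac1p\log\frac1p$ for small $p$, while every algorithm has average wait $\Omega(\frac1p)$ \cite{ABJM19,BM20}. Blum and Mansour \cite{BM20} meet the lower bound with a linear-time algorithm, \batch. It collects $c/p$ arrivals in each phase and then uses Depth First Search (DFS) to find a path that alternates between new and old patients. Their main result \cite[Theorem 7.2]{BM20} is that for $p<0.04$ and $c>10$ the waiting time is $O(c/p)$ in expectation and $O((c/p)\log(1/\delta))$ with probability $1-\delta$. In this work we give a simpler proof of that theorem.

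The original proof has two parts. The first shows that a long queue usually yields a long path. It counts the distinct edges of an auxiliary graph, applies a union bound and a DFS lemma, and then uses a lemma on connected components and two corollaries to make the path start in the right place. The second part is a general theorem on random walks, proved by constructing a dominating walk, solving for its steady state, and estimating a root of the resulting equation. The quantity that this controls is the queue size. A bound on the queue size controls the average wait, but does not by itself protect a given patient, since someone who is passed over forever adds only one to the queue.

From the first part we keep the union bound and the DFS observation. The edge count is unnecessary, because the old patients supply their edges independently, and the starting point is handled by using the DFS observation a second time. We replace the second part entirely. Call a phase \emph{good} if it begins with a queue of moderate size and serves many patients. Unless its search has failed, a phase that is not good moves the queue size toward a fixed level: down if it is above, and up if it is below. A distance cannot keep shrinking and failures are rare, so good phases are frequent.

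This one fact gives the whole theorem. The queue is short because a good phase occurred recently. Each patient is served soon because every good phase serves her with constant probability. This last step uses that the DFS has no preference among the old patients, which is the case for the usual fixed scanning order. We make no attempt to optimize constants, and we do not treat the other algorithms of \cite{BM20} or its extension to several donors.

\subsection{Related work}

Dynamic kidney exchange in sparse random graphs was studied in \cite{AJM13}. Anderson, Ashlagi, Gamarnik and Kanoria \cite{AAGK17} obtain average waiting time $O(1/p)$ for a chain that is always extended by a longest available path, which is hard to compute in general. Ashlagi, Burq, Jaillet and Manshadi \cite{ABJM19} analyze chains that are extended by local search. The closest work is \cite{BM20}, to which we owe the algorithm, the theorem, and the plan of first showing that a long queue produces a long extension.

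The DFS observation is due to Ben-Eliezer, Krivelevich and Sudakov \cite{BKS12}. We reprove it in the form we need, following Krivelevich's exposition \cite[Section 2.2]{Kri16}. Looking back to the last time a queue was small is a classical device in queueing theory (see, e.g., \cite{Loy62}), and so is the use of symmetry when customers are served in random order. Exponential tails for the queue size can also be derived from general drift theorems such as Hajek's \cite{Haj82}. Our proof invokes none of these results.

\section{Model}

The altruistic donor is a node $v_0$, present at time $0$. A node $v_t$, representing a patient and her donor, arrives at each time $t=1,2,\dots$. For each earlier node $u$, the edges $u\to v_t$ and $v_t\to u$ appear with probability $p$ each, independently of everything else.

An algorithm maintains a simple directed path from $v_0$, whose current last node we denote by $v^e$. After any arrival it may append further nodes to the path, and these nodes are then \emph{served}. A node that has arrived and is not on the path is \emph{waiting}. Nodes never leave unserved.

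\subsection{Evaluation criteria}

\begin{definition}
The \emph{queue size} $q_t$ is the number of nodes waiting at the end of step $t$. If $v_t$ is served at time $a_t$, its \emph{waiting time} is $w_t=a_t-t$.
\end{definition}

We bound the mean and the tail of both $q_t$ and $w_t$, uniformly in $t$. In \cite{BM20} the process stops at a time $T$, waits are cut off at that time, and the \emph{expected waiting time} is the expected average of the $T$ waits. Cutting off only shortens a wait, and the cut-off waits sum to at most $\sum_{t\le T}q_t$. Hence our bounds apply for every $T$, and a uniform bound on $\E[q_t]$ already bounds the expected waiting time.

\section{Batch algorithm}

We first recall \batch\ with its path procedure \fair\ \cite[Section 7]{BM20}. Fix $0<p\le1$ and $c\ge10$, and let $n=\lceil c/p\rceil$, so that $n\ge 10$ and $np\ge10$. Phase $j$ consists of the steps $(j-1)n+1,\dots,jn$. Its \emph{old} nodes are those waiting when it begins, and its \emph{new} nodes are the $n$ nodes that arrive during it. Let $V$ be the set of new nodes. At the end of the phase the algorithm does the following.

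\begin{enumerate}
\item Each old node $v$ that has both an in-neighbor and an out-neighbor in $V$ picks one of each, $u$ and $u'$, uniformly and independently, and \emph{proposes} the edge $u\to u'$ with label $v$. The proposed edges form a directed graph $H$ on $V$. Among parallel edges, one is kept uniformly at random. Loops play no role.
\item It adds $v^e$ and the edges from $v^e$ to $V$, and runs DFS from $v^e$. That is, it keeps a stack, pushes an unvisited out-neighbor of the top node if there is one, and otherwise pops the top node. The stack is always a directed path. Let $v^e,u_1,\dots,u_\ell$ be the longest stack that occurs, the first one in case of a tie.
\item It serves $u_1,\dots,u_\ell$, inserting between $u_i$ and $u_{i+1}$ the label of the edge $u_i\to u_{i+1}$.
\end{enumerate}

Distinct edges have distinct labels, so this is a legal extension. It serves nobody if $\ell=0$, and otherwise it serves $\ell$ new nodes and $\ell-1$ old ones. The running time is linear in the size of the graph on $v^e$ and the waiting nodes.

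The order in which the DFS scans out-neighbors is left open in \cite{BM20}. We call the DFS \emph{label-blind} if this order does not depend on the labels. The usual DFS, which follows a fixed order of $V$ as in \cite{Kri16} (say, the order of arrival), is label-blind. This property is needed only for the bound on individual patients.

Let $X_j=q_{jn}$ be the queue size after phase $j$, with $X_0=0$, and let $S_j$ be the number of nodes served in phase $j$. Then
\begin{equation}\label{eq:step}
X_j=X_{j-1}+n-S_j,\qquad 0\le S_j<2n .
\end{equation}

\begin{definition}
Phase $j$ \emph{fails} if $X_{j-1}\ge 200n$ and $S_j<3n/2$. It is \emph{good} if $X_{j-1}\le 202n$ and $S_j\ge n/2$.
\end{definition}

We begin by showing that failures are rare.

\begin{lemma}\label{lem:fail}
Given any history of the earlier phases, a phase fails with probability at most $2^{-9}$.
\end{lemma}

\begin{proof}
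We may assume that there are at least $200n$ old nodes. All edges incident to $V$ are independent of the history. So the old nodes act independently, each proposes an edge with probability $(1-(1-p)^n)^2\ge(1-e^{-10})^2>0.99$, and by symmetry a proposed edge is uniform in $V\times V$.

Call $H$ \emph{joined} if it has an edge from $A$ to $B$ whenever $A,B\subseteq V$ are disjoint and $|A|,|B|\ge n/10$. There are at most $3^n$ such pairs. For a fixed pair, each old node proposes an edge from $A$ to $B$ with probability at least $0.0099$. Therefore
\[
\Pr[H\text{ is not joined}]\le 3^n(1-0.0099)^{200n}\le (3e^{-1.98})^n\le e^{-8}.
\]

Fix a joined $H$, and let $r=\lceil n/10\rceil$. The following holds for a DFS from any root added to $H$.
\begin{quote}
$(*)$ If the DFS visits at least $r$ nodes of $V$, then at some moment its stack holds more than $0.8n$ nodes of $V$.
\end{quote}
Indeed, stop just before the $r$-th pop. The top node and the $r-1$ popped nodes have no edge to an unvisited node, so fewer than $n/10$ nodes are unvisited. Also $r-1<n/10$, and all other nodes are on the stack.

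Apply $(*)$ to an imaginary root with edges to all of $V$. It shows that $H$ contains a path with more than $0.8n$ nodes. From any node of this path except the last $r-1$, one can reach at least $r$ nodes, counting the node itself. This gives more than $0.7n$ starting points. The edges leaving $v^e$ are independent of $H$, so they miss all of these points with probability at most $(1-p)^{0.7n}\le e^{-7}$. If they hit one, then $(*)$ applies to the algorithm's DFS from $v^e$. In that case $\ell>0.8n$, and the phase serves $2\ell-1>1.6n-1\ge 3n/2$ nodes. Finally, $e^{-8}+e^{-7}<2^{-9}$.
\end{proof}

Next we show that good phases can be scarce only if failures are plentiful.

\begin{lemma}\label{lem:good}
Let $i\ge0$ and $k\ge201$ be integers. With probability at least $1-13\cdot2^{-k}$, at least $k$ of the phases $i+1,\dots,i+8k$ are good.
\end{lemma}

\begin{proof}
Consider the distance $D_j=|X_j/n-201|$. By \eqref{eq:step}, any phase increases it by at most $1$. A phase $j$ that is not good and does not fail decreases it by at least $1/2$:
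\begin{itemize}
\item If $X_{j-1}>202n$, then $S_j\ge3n/2$, since the phase does not fail. The queue shrinks by at least $n/2$ and stays above $201n$.
\item If $X_{j-1}\le202n$, then $S_j<n/2$, since the phase is not good, and hence $X_{j-1}<200n$, since it does not fail. The queue grows by at least $n/2$ and stays below $201n$.
\end{itemize}

Suppose that fewer than $k$ of the given phases are good. Let $a$ be the last good phase with $a\le i$, or $a=0$ if there is none. In either case $X_a\le203n$, so $D_a\le201$. Consider the $L=i+8k-a\ge 8k$ phases $a+1,\dots,i+8k$, and let $N$ be the number of them that are good or fail. Since $201\le k\le L/8$,
\[
0\le D_{i+8k}\le \frac L8+N-\frac{L-N}{2},
\]
which gives $N\ge L/4$. By the choice of $a$, fewer than $k\le L/8$ of these phases are good. So, for some $L\ge8k$, more than $L/8$ of the $L$ phases ending with phase $i+8k$ fail.

By Lemma~\ref{lem:fail}, any $m$ prescribed phases all fail with probability at most $2^{-9m}$. A union bound over $L$ and over the set of failing phases bounds the probability of the last event by
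\[
\sum_{L\ge8k}2^L\cdot2^{-9L/8}=\frac{2^{-k}}{1-2^{-1/8}}<13\cdot2^{-k}.\qedhere
\]
\end{proof}

We can now prove the theorem of Blum and Mansour.

\begin{theorem}\label{thm:main}
Let $0<p\le1$ and $c\ge10$, and run \batch\ with parameter $c$ and procedure \fair. The following hold for every $t\ge1$ and $0<\delta\le1/2$, with absolute implied constants.
\begin{enumerate}
\item[(a)] $\E[q_t]=O(c/p)$, and $q_t=O((c/p)\log(1/\delta))$ with probability at least $1-\delta$. In particular, the expected waiting time is $O(c/p)$ for every horizon $T$.
\item[(b)] If the DFS is label-blind, then $\E[w_t]=O(c/p)$, and $w_t=O((c/p)\log(1/\delta))$ with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $Z=q_t$ in part (a) and $Z=w_t$ in part (b). We show that for all integers $k\ge0$,
\begin{equation}\label{eq:tail}
\Pr[Z>10kn]\le14e^{-k/1010}.
\end{equation}
Summing over $k$ gives $\E[Z]=O(n)=O(c/p)$, and taking $k=\lceil1010\ln(14/\delta)\rceil$ gives the high probability bound. The right side of \eqref{eq:tail} exceeds $1$ for $k\le200$, so assume $k\ge201$.

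\smallskip
(a) If $t<8kn$ then $q_t\le t<10kn$. Otherwise, by Lemma~\ref{lem:good}, with probability at least $1-13\cdot2^{-k}$ one of the last $8k$ phases completed by time $t$ is good. At most $202n$ nodes were waiting when that phase began, and at most $(8k+1)n$ have arrived since. So $q_t\le(8k+203)n\le10kn$.

\smallskip
(b) Condition on the history before a phase $j$. Permuting the names of the old nodes preserves the distribution of the labeled graph that is searched. It changes only the labels, which the DFS ignores. Hence, even when we also condition on $S_j$, all old nodes are equally likely to be served. The history and $S_j$ determine whether the phase is good, and if it is, each old node is served with conditional probability
\[
\frac{(S_j-1)/2}{X_{j-1}}\ge\frac{n/5}{202n}=\frac1{1010}.
\]

Let $v_t$ arrive in phase $i$. Reveal each later phase $j$ in two steps: first $S_j$, and then everything else. Whenever the first step shows a good phase and $v_t$ is still waiting, the second step serves $v_t$ with conditional probability at least $1/1010$. So the probability that $v_t$ remains unserved through $k$ good phases after phase $i$ is at most $(1-1/1010)^k\le e^{-k/1010}$. Together with Lemma~\ref{lem:good}, this shows that $v_t$ is served by the end of phase $i+8k$, except with probability $13\cdot2^{-k}+e^{-k/1010}$. When it is, $w_t\le(8k+1)n\le10kn$, and \eqref{eq:tail} follows.
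\end{proof}

\section{Future Directions}

Our constants were chosen to keep the calculations short, and it would be interesting to find the true asymptotics of the waiting time of \batch\ as $p\to0$, as a function of $c$.

A second question concerns the {\tt Greedy-Batch} algorithm of \cite{BM20}, which never postpones an available transplant. Its phases have random lengths and it distinguishes old nodes by age, so neither \eqref{eq:step} nor our symmetry argument applies as it stands. Can counting good phases give a guarantee to each patient there as well?

\end{document}
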